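\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\Es}{\mathbb{E}_{s}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Superlinear Quasi-Newton Policy Improvement\\ without a Rich Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model-free Hessian approximation for deterministic policies is known to give superlinear convergence when the policy class contains an optimal policy and the Hessian is invertible. This paper removes the first condition and relaxes the second to a local Polyak--\L ojasiewicz inequality. We show that, at every parameter, the Frobenius error of the approximation is at most a constant times the square root of the optimality gap, with no factor depending on the number of parameters. A corrected Quasi-Newton iteration then reaches relative accuracy $\delta$ near a minimizer within $(2+o(1))\log(1/\delta)/\log\log(1/\delta)$ policy evaluations, uniformly in the number of parameters. No deterministic method improves the constant $2$. For a rich class the correction is never used and the convergence is quadratic. Better bounds hold for Gaussian noise and for low-rank transitions.
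\end{abstract}

\section{INTRODUCTION}

A Markov Decision Process (MDP) with continuous states and inputs can rarely be solved exactly. Reinforcement Learning (RL) therefore often fixes a family of policies $\pi_\theta$, $\theta\in\mathbb R^{n_\theta}$, and minimizes the closed-loop performance $J(\theta)$. For deterministic policies, one policy evaluation supplies the gradient of $J$ \cite{silver}. Evaluations require interaction with the system, so their number is a natural measure of cost.

Gradient and natural gradient steps \cite{kakade} generally converge no faster than linearly. Kordabad, Esfahani, Cai and Gros \cite{source} split the Hessian as $\nabla^2J=H+\gamma\Lambda$, where $H$ comes from the same evaluation as the gradient and $\Lambda$ involves the transition law. They proved that $\Lambda$ vanishes at the optimum if the parametrization is \emph{rich}, i.e., contains an optimal policy. They deduced that Quasi-Newton iterates based on $H$ converge superlinearly, provided that they converge and the Hessian at the limit is positive definite. Later work added trust regions \cite{tr}, a Gauss--Newton simplification \cite{gn} and compatible critics \cite{compatible}. Its superlinear guarantees rest on the same richness. For stochastic policies, the corresponding term vanishes under value consistency \cite{furmston}. It has also been bounded through the mixing time \cite{furmston2} and neglected by a two-timescale argument \cite{twotime}. However, a controller with a fixed structure or limited measurements is seldom rich, and redundant parameters make the Hessian singular.

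General optimization methods do not need richness, but their guarantees have other costs. The superlinear estimates for BFGS in \cite{rodomanov} take effect after a number of steps that is at least proportional to $n_\theta$. Rates of the form $(C/k)^{k/2}$ are known for strongly convex problems in terms of the Frobenius error of the initial Hessian approximation \cite{jin,jiang}. That error generally grows like $\sqrt{n_\theta}$. Rebjock and Boumal \cite{rebjock} treat singular Hessians under the Polyak--\L ojasiewicz (P\L) inequality, and prove superlinear convergence in the number of outer iterations of a Krylov method. For linear equations, Krylov methods are known to converge superlinearly, independently of the dimension, when the error of the preconditioner is a Hilbert--Schmidt operator \cite{winther,karatson}.

In this paper, we first prove that $H$ is a preconditioner of this kind whether or not the class is rich, and that its error is controlled by the square root of the optimality gap. We then correct the iteration of \cite{source} with additional gradient evaluations and bound their total number independently of $n_\theta$. Finally, we show that the uncorrected iteration can fail without richness, and we give a matching lower bound on the number of evaluations. As in \cite{source}, policy evaluations are taken to be exact.

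\section{Error of the Model-Free Hessian}\label{sec:hessian}

Consider an MDP with state $s\in\mathcal S\subseteq\mathbb R^{n_s}$, input $a\in\mathbb R^{n_a}$, stage cost $\ell$ and discount factor $\gamma\in(0,1)$. The initial state and the transitions have densities $p_1(s)$ and $p(s'|s,a)$ with respect to a fixed probability measure $\nu$ on $\mathcal S$. The value functions and the performance are given by
\begin{gather}
Q^{\pi_\theta}(s,a)=\ell(s,a)+\gamma\int p(s'|s,a)V^{\pi_\theta}(s')\dd\nu(s'),\qquad
V^{\pi_\theta}(s)=Q^{\pi_\theta}(s,\pi_\theta(s)),\\
J(\theta)=\int V^{\pi_\theta}p_1\dd\nu .
\end{gather}
Let $\rho_\theta$ be the sum over $t\ge0$ of $\gamma^t$ times the density of the closed-loop state $s_t$, and write $\Es[f]=\int f\rho_\theta\dd\nu$. Let $V^\star$ and $Q^\star$ solve the Bellman optimality equations. Then $J^\star=\int V^\star p_1\dd\nu$ is the optimal performance over \emph{all} policies. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The $j$th largest singular value is $\sigma_j$, with $\sigma_j=0$ for $j>n_\theta$.

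\begin{Assumption}\label{as:mdp}
The functions $p$, $\ell$ and $\pi$ are measurable. The first two are twice continuously differentiable in $a$. The policy is twice continuously differentiable in $\theta$, and these derivatives are bounded uniformly in $s$ on bounded sets of $\theta$. There are constants $b$ and $M$ such that
\begin{equation}
p_1\le b,\qquad p\le b,\qquad |\ell|\le b,\qquad \|\nabla_a^2p\|\le M,\qquad\|\nabla_a^2\ell\|\le M.
\end{equation}
\end{Assumption}

If $\mathcal S$ has finite volume and $\nu$ is uniform, the bounds on the densities and on the second derivatives are those of \cite{source}. Unlike that paper, we require bounded costs and policy derivatives, unconstrained inputs and $\gamma<1$, but no continuity in $s$. A smooth input saturation can be included in $p$ and $\ell$. We recall the known derivative formulas, with the abbreviations
\[
\Phi(s)=\nabla_\theta\pi_\theta(s)\in\mathbb R^{n_\theta\times n_a},\qquad
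q(s)=\nabla_aQ^{\pi_\theta}(s,a)\big|_{a=\pi_\theta(s)} .
\]

\begin{theorem}[Policy gradient and Hessian]\label{th:known}
Under Assumption \ref{as:mdp},
\[
\nabla_\theta V^{\pi_\theta}(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\Phi(s_t)q(s_t)\,\Big|\,s_0=s\Big],\qquad
\nabla J=\Es[\Phi q],\qquad \nabla^2J=H+\gamma\Lambda ,
\]
where $\Lambda=X+X^\top$ and
\begin{align}
H(\theta)&=\Es\Big[\sum_{i=1}^{n_a}q_i(s)\nabla_\theta^2\pi_{\theta,i}(s)+\Phi(s)\nabla_a^2Q^{\pi_\theta}(s,\pi_\theta(s))\Phi(s)^\top\Big],\\
X(\theta)&=\Es\Big[\Phi(s)\int\nabla_ap(s'|s,\pi_\theta(s))\,\nabla_\theta V^{\pi_\theta}(s')^\top\dd\nu(s')\Big].
\end{align}
\end{theorem}
\begin{proof}
See \cite{silver} and \cite[Theorem 2]{source}. Under Assumption \ref{as:mdp}, $\nabla_ap$ and $\nabla_a\ell$ are bounded, by \eqref{eq:glaeser} in the Appendix. The first two $\theta$-derivatives of the expected cost at time $t$ are therefore $O((t+1)^2)$, locally uniformly. This justifies differentiating the discounted sum term by term.
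\end{proof}

Our estimates use one quantity for the scale of the parametrization and one for the smoothness of the transitions.

\begin{Definition}
Let $\beta(\theta)=\|\int\Phi\Phi^\top\dd\nu\|$. For an integer $d\ge0$, let
\begin{equation}
w_d=\inf_{\dim\mathcal E\le d}\ \sup_{s,a}\ \big\|(I-\Pi_{\mathcal E})\nabla_ap(\cdot|s,a)\big\|_{L^2(\nu)},
\end{equation}
where $\Pi_{\mathcal E}$ projects each component orthogonally onto the subspace $\mathcal E\subseteq L^2(\nu)$.
\end{Definition}

For example, $\beta=1$ for a policy that is linear in orthonormal features, however many there are.

\begin{theorem}[Error of the approximate Hessian]\label{th:error}
Under Assumption \ref{as:mdp}, there is a constant $c_0$, depending only on $b$, $M$ and $\gamma$, such that for all $\theta$ and all $d\ge0$,
\begin{align}
\|\nabla^2J(\theta)-H(\theta)\|_F&\le c_0\,\beta(\theta)\sqrt{J(\theta)-J^\star},\label{eq:frob}\\
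\sigma_{2d+1}\big(\nabla^2J(\theta)-H(\theta)\big)&\le c_0\,\beta(\theta)\,w_d.\label{eq:width}
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:error}.
\end{proof}

For a rich class, the right-hand side of \eqref{eq:frob} tends to zero at the optimal parameter, which recovers \cite[Theorem 3]{source}. For other classes, \eqref{eq:frob} says that $H$ can be substantially wrong in only a few directions: the number of singular values of the error above $t$ is at most $c_0^2\beta^2(J-J^\star)/t^2$. The next section uses additional evaluations to correct these directions.

\section{Corrected Quasi-Newton Policy Improvement}\label{sec:method}

One \emph{policy evaluation} at $\theta$ returns $J(\theta)$ and the functions $Q^{\pi_\theta}$ and $\rho_\theta$, and hence $\nabla J(\theta)$ and $H(\theta)$. With unit step size, the iteration of \cite{source} is
\begin{equation}\label{eq:plain}
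\theta_{k+1}=\theta_k-H(\theta_k)^{-1}\nabla J(\theta_k).
\end{equation}
We study convergence to a local minimizer $\theta^\star$ under the following assumption.

\begin{Assumption}\label{as:local}
There are constants $R,\mu>0$ and $\beta,L_1,L_2$ such that, on the closed ball of radius $R$ around $\theta^\star$:
\begin{enumerate}
\item $\beta(\theta)\le\beta$, $\|\nabla^2J\|\le L_1$, and $\nabla^2J$ is $L_2$-Lipschitz;
\item $0\le2\mu\,(J(\theta)-J(\theta^\star))\le\|\nabla J(\theta)\|^2$.
\end{enumerate}
\end{Assumption}

The second statement is the P\L\ inequality. It holds near every minimizer with a positive definite Hessian, and it also allows non-isolated minimizers. Nothing is assumed about the quality of the class. We measure the lack of richness by
\begin{equation}
\Delta=J(\theta^\star)-J^\star,\qquad \varepsilon=c_0\beta\sqrt\Delta/\mu .
\end{equation}

The method needs only $\mu$ and a tolerance $\delta\in[0,1)$. Write $r_k=\|\nabla J(\theta_k)\|$. It stops when $r_k\le\delta r_0$. Otherwise, set
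\[
\theta=\theta_k,\qquad g=\nabla J(\theta),\qquad r=r_k,\qquad \tau=\tau_k=\max\{\sqrt{r_k},\ \delta r_0/r_k\}.
\]
Let $B$ be $H(\theta)$ with every eigenvalue below $\mu$ raised to $\mu$, and let $W=B^{-1/2}$. The next iterate $\theta_{k+1}=\theta^+$ is found as follows.
\begin{enumerate}
\item \emph{Trial.} Evaluate $\theta^+=\theta-B^{-1}g$. Accept it if $\|\nabla J(\theta^+)\|\le\tau r$.
\item \emph{Probes.} Otherwise, set $v_1=Wg/\|Wg\|$. For $j=1,2,\dots$, use one evaluation to compute
\begin{align}
y_j&=\tfrac jr\,W\big(\nabla J(\theta+\tfrac rjWv_j)-g\big),\qquad
y_j^\perp=y_j-\sum_{i\le j}(v_i^\top y_j)v_i,\\
\tilde y_j&=\|y_{j-1}^\perp\|v_{j-1}+(v_j^\top y_j)v_j+y_j^\perp ,
\end{align}
where the first term of $\tilde y_1$ is omitted. Then solve
\begin{equation}\label{eq:ls}
\min_{c\in\mathbb R^j,\ \|c\|\le r^{4/5}}\Big\|g+W^{-1}\sum_{i\le j}c_i\tilde y_i\Big\| .
\end{equation}
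If the minimum is at most $\tau r/2$, or if $y_j^\perp=0$, evaluate and return $\theta^+=\theta+W\sum_{i\le j}c_iv_i$. Otherwise continue with $v_{j+1}=y_j^\perp/\|y_j^\perp\|$.
\end{enumerate}
The second stage is a finite-difference Krylov step \cite{brown} preconditioned by $B$. The constraint in \eqref{eq:ls} prevents long steps along nearly flat directions.

To count the probes, we define
\begin{gather}
\kappa=\sqrt{1+\varepsilon+L_1/\mu},\qquad E=69\,\varepsilon(1+\varepsilon),\\
\varepsilon_j=\min\Big\{\frac{\varepsilon}{\sqrt j},\ \frac{c_0\beta}{\mu}w_{\lfloor(j-1)/2\rfloor}\Big\},\qquad
u_i=24(1+\varepsilon)\,\varepsilon_{\lceil i/3\rceil},\\
m(\tau)=\min\{m\ge1:\ u_1\cdots u_m\le\tau/(4\kappa)\}.
\end{gather}
The sequence $u_i$ is nonincreasing. From $m!\ge(m/e)^m$ and $24\sqrt{3e}<69$ we obtain
\begin{equation}\label{eq:prod}
u_1\cdots u_m\le(E/\sqrt m)^m .
\end{equation}
Unless stated otherwise, constants hidden in $O(\cdot)$ depend only on $\gamma$ and the constants $b,M,R,\mu,\beta,L_1,L_2$. These also bound $\varepsilon$, since $\Delta\le2b/(1-\gamma)$.

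\begin{Lemma}\label{lem:step}
Under Assumptions \ref{as:mdp} and \ref{as:local}, there is $\bar r>0$, depending only on the same constants, with the following property. If $\|\theta-\theta^\star\|\le R/2$, $0<r\le\bar r$ and $\sqrt r\le\tau<1$, then the iteration makes at most $m(\tau)$ probes, and
\[
\|\theta^+-\theta\|=O(r^{4/5}),\qquad\|\nabla J(\theta^+)\|\le\tau r .
\]
If $\Delta=0$, the trial is accepted, $\|\theta^+-\theta\|=O(r)$ and $\|\nabla J(\theta^+)\|=O(r^2)$.
\end{Lemma}
\begin{proof}
The proof is given in Appendix \ref{app:step}.
\end{proof}

Both our upper and our lower bound are expressed through
\begin{equation}
K(\delta,x)=\min\{k\in\mathbb N,\ k\ge1:\ (x/\sqrt k)^k\le\delta\}.
\end{equation}
We have $K(\delta,0)=1$. For fixed $x>0$ and $\delta\to0$,
\begin{equation}\label{eq:asym}
K(\delta,x)=(2+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)} .
\end{equation}

\begin{theorem}[Superlinear convergence without richness]\label{th:main}
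Under Assumptions \ref{as:mdp} and \ref{as:local}, there is $R_0>0$, depending only on $\gamma,b,M,R,\mu,\beta,L_1,L_2$, such that the following hold whenever $\|\theta_0-\theta^\star\|\le R_0$.
\begin{enumerate}
\item For $\delta=0$, the iterates reach or converge to a local minimizer $\theta_\infty$ with $J(\theta_\infty)=J(\theta^\star)$, and $r_{k+1}\le r_k^{3/2}$.
\item For $0<\delta\le1/16$, the method stops at a point $\hat\theta$ with
\begin{equation}\label{eq:target}
J(\hat\theta)-J(\theta^\star)\le\frac{\delta^2}{2\mu}\|\nabla J(\theta_0)\|^2 .
\end{equation}
The total number of policy evaluations, including trials and probes, satisfies
\begin{equation}\label{eq:count}
N(\delta)\le K\big(\delta,\ c_1\varepsilon(1+\varepsilon)\big)+C\log\log(1/\delta),
\end{equation}
where $c_1$ is an absolute constant and $C$ depends only on upper bounds for $\varepsilon$ and $L_1/\mu$.
\item If $\Delta=0$, no probe is made, and for $\delta=0$ we have $\|\theta_{k+1}-\theta_\infty\|=O(\|\theta_k-\theta_\infty\|^2)$. If also $\nabla^2J(\theta^\star)\succ\mu I$, the method coincides with \eqref{eq:plain} near $\theta^\star$.
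\end{enumerate}
\end{theorem}

\begin{proof}
Since $r_0\le L_1R_0$, we may take $r_0\le\min\{\bar r,1/e\}$. While the iterates are within $R/2$ of $\theta^\star$, Lemma \ref{lem:step} gives $r_{k+1}\le\max\{r_k^{3/2},\delta r_0\}$. The step lengths therefore sum to $O(r_0^{4/5})$. For small $R_0$, induction shows that the iterates stay in that ball. For $\delta=0$ they converge to a stationary point. The P\L\ inequality now gives the first statement and \eqref{eq:target}.

If $\Delta=0$, the last part of the lemma gives
\[
\|\theta_{k+1}-\theta_\infty\|=O(r_{k+1})=O(r_k^2)=O(\|\theta_k-\theta_\infty\|^2).
\]
If also $\nabla^2J(\theta^\star)\succ\mu I$, then \eqref{eq:frob} shows that $B=H$ near $\theta^\star$. This proves the third statement.

It remains to prove \eqref{eq:count}. In every iteration except the last, $\tau_k=\sqrt{r_k}\ge r_{k+1}/r_k$. In the last, $\tau_k\ge\delta r_0/r_k$. Hence
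\begin{equation}\label{eq:taus}
\prod_k\tau_k\ge\delta,\qquad\text{and}\qquad\tau_{k+1}\le\tau_k^{3/2}\ \text{ if iteration $k+1$ precedes the last.}
\end{equation}
In particular, the number of iterations is at most an absolute constant times $\log\log(1/\delta)$. This settles the case $E=0$, where $m(\tau)=1$.

For $E>0$, let $\varphi(x)=x\log(\sqrt x/E)$. This function is convex, $\varphi(0)=0$, and $\varphi'\ge1/2$ wherever $\varphi>0$. The number $K(\tau,E)$ is the first positive integer at which $\varphi\ge\log(1/\tau)$. By \eqref{eq:prod},
\[
m(\tau_k)\le n_k+1+\lceil2\log(4\kappa)\rceil,\qquad n_k:=K(\tau_k,E)-1 .
\]
Call iteration $k$ \emph{long} if $n_k\ge\max\{10,e^2E^2\}$, and let $n$ be the sum of $n_k$ over the long iterations. Each iteration makes at most two evaluations besides its probes, so $N(\delta)\le n+C\log\log(1/\delta)$. We may assume that $n>0$.

For a long iteration, $\log(\sqrt{n_k}/E)\ge1$, and so
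\[
\varphi(1.2\,n_k)\le1.5\,\varphi(n_k)<1.5\log(1/\tau_k).
\]
If iteration $k+1$ precedes the last, \eqref{eq:taus} and convexity give $n_{k+1}\ge\lfloor1.2\,n_k\rfloor\ge1.1\,n_k$. With sums over the long iterations, it follows that
\[
\sum_k\frac{n_k}n\log\frac n{n_k}\le\sum_k\sqrt{\frac{n_k}n}\le1+\sum_{j\ge0}1.1^{-j/2}<24 .
\]
Consequently,
\[
\log\frac1\delta>\sum_k\varphi(n_k)=\varphi(n)-\frac12\sum_kn_k\log\frac n{n_k}\ge n\log\frac{\sqrt n}{e^{12}E}.
\]
The last expression is convex in $n$ and vanishes at $0$, so $n<K(\delta,e^{12}E)$. This proves \eqref{eq:count} with the unoptimized constant $c_1=69e^{12}$.
\end{proof}

Estimate \eqref{eq:width} gives smaller counts for two common kinds of dynamics. The method does not need to know which case applies.

\begin{Corollary}\label{cor:smooth}
Consider the setting of the second statement of Theorem \ref{th:main}.
\begin{enumerate}
\item If all densities $p(\cdot|s,a)$ lie in a subspace of $L^2(\nu)$ of dimension $d$, then $N(\delta)=O(d\log\log(1/\delta))$, with an absolute constant.
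\item Suppose that $s^+=f(s,a)+\xi$ with $\xi\sim\mathcal N(0,I)$, that $f$ and its first two derivatives in $a$ are bounded, and that $\nu=\mathcal N(0,2I)$. Then
\[
N(\delta)=O\big((\log(1/\delta))^{n_s/(n_s+1)}\big).
\]
Here the constant also depends on $n_s$ and the bounds on $f$, but not on $n_\theta$.
\end{enumerate}
\end{Corollary}
\begin{proof}
In the first case $w_d=0$, so $m(\tau)\le6d+1$.

In the second case $p(s'|s,a)=G(f(s,a),s')$, where
\[
G(x,s')=2^{n_s/2}\exp\big(x^\top s'-\tfrac12x^\top x-\tfrac14\|s'\|^2\big).
\]
This function is entire in $x$. On bounded subsets of $\mathbb C^{n_s}$, it and its $x$-derivatives are bounded uniformly in $s'$. Suppose that $|f_i|\le R_f$, and truncate the Taylor series of $\nabla_xG$ to degree less than $j$ in each coordinate. Cauchy's estimates on the polydisc of radius $2R_f$ show that the error at $x=f(s,a)$ is $O(2^{-j})$. The components of the retained coefficients span at most $n_sj^{n_s}$ dimensions in $L^2(\nu)$. Since $\nabla_ap=\nabla_af\,\nabla_xG$, we obtain $w_d=O(\exp(-cd^{1/n_s}))$ for some $c>0$. Thus $u_1\cdots u_m\le\exp(O(m)-c'm^{1+1/n_s})$ for some $c'>0$, and
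\[
m(\tau)=O\big(1+(\log(1/\tau))^{n_s/(n_s+1)}\big).
\]
Summing over the iterations gives the claim, because by \eqref{eq:taus} the numbers $\log(1/\tau_k)$ are at most $\log(1/\delta)$ and, apart from the last, grow geometrically.
\end{proof}

\begin{Remark}
The usual safeguard allows an arbitrary starting point. Take $\delta=0$, and replace $\theta^+$ by an Armijo backtracking gradient step unless $J(\theta^+)\le J(\theta)-r^3$. The probes always end by $j=n_\theta$. Since $J$ is bounded below, sufficient decrease makes every accumulation point stationary. Near a point satisfying Assumption \ref{as:local}, we have $J(\theta)-J(\theta^\star)\ge r^2/(2L_1)$ and $J(\theta^+)-J(\theta^\star)\le r^3/(2\mu)$, so the safeguard is inactive. If such a point is an accumulation point, Theorem \ref{th:main} therefore applies from some iterate on.
\end{Remark}

\begin{Remark}
The gap $\Delta$ plays the role of the squared residual in nonlinear least squares. In that setting, Huschens \cite{huschens} gave methods that converge quadratically for zero residual and superlinearly otherwise.
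\end{Remark}

\section{Analytical Example}\label{sec:example}

We now give a family of MDPs that can be evaluated in closed form. The state is $s=(x,\zeta)\in[0,1]\times\{-1,1\}$, the measure $\nu$ is uniform, $p_1=1$ and $\gamma=1/2$. The input is scalar. Fix a smooth saturation $\chi$ with bounded first and second derivatives, $|\chi|\le1/2$, and $\chi(a)=a$ for $|a|\le1/4$. Let $z_1(x)$ be $-1$ for $x<1/2$ and $1$ otherwise. For a kernel with $|Z|\le2$, and for $\alpha\in(0,2]$ and $h\in[0,1]$, set
\begin{align}
p(x',\zeta'|x,\zeta,a)&=1+\zeta'\chi(a)Z(x,x'),\\
\ell(x,\zeta,a)&=\tfrac12\chi(a)^2+\big(\alpha\zeta-hz_1(x)\big)\chi(a).
\end{align}
Divide $[0,1]$ into $n_\theta$ equal cells, and let $\pi_\theta=\sqrt{n_\theta}\,\theta_i$ on the $i$th cell. The policy thus cannot observe $\zeta$. Assumption \ref{as:mdp} holds with $b=2$ and an absolute constant $M$, and $\beta(\theta)=1$.

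Write $\psi=\chi\circ\pi_\theta$ as a function of $x$, and regard $Z$ as an integral operator on $L^2[0,1]$ with adjoint $Z^\top$. The transitions do not depend on $\zeta$, so the part of $V^{\pi_\theta}$ that is odd in $\zeta$ equals $\alpha\zeta\psi(x)$. Moreover, $x_t$ is uniform at all times. It follows that
\begin{align}
Q^{\pi_\theta}(x,\zeta,a)&=\ell(x,\zeta,a)+\tfrac12J(\theta)+\tfrac\alpha2\chi(a)(Z\psi)(x),\label{eq:exQ}\\
\rho_\theta(x,\zeta)&=2+\zeta\,(Z^\top\psi)(x).\label{eq:exrho}
\end{align}
Setting $a=\pi_\theta$ in \eqref{eq:exQ} and integrating gives
\begin{equation}\label{eq:exJ}
J(\theta)=\mathcal J(\psi):=\langle\psi,\mathcal A\psi\rangle-2h\langle z_1,\psi\rangle,\qquad
\mathcal A=I+\tfrac\alpha2(Z+Z^\top).
\end{equation}
Since $\ell\ge-(\alpha+h)^2/2$ and $J(0)=0$, any global minimizer of $J$ satisfies
\begin{equation}\label{eq:exgap}
\Delta\le(\alpha+h)^2 .
\end{equation}

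Take $n_\theta=1$, $Z\equiv1$ and $h=0$. For $|\theta|<1/4$ we find $J=(1+\alpha)\theta^2$ and $H=2$. At the global minimizer $\theta^\star=0$,
\[
\nabla^2J-H=2\alpha\ge2\sqrt\Delta .
\]
Letting $\alpha\to0$ shows that the exponent $1/2$ in \eqref{eq:frob} cannot be increased. The uncorrected iteration \eqref{eq:plain} becomes $\theta_{k+1}=-\alpha\theta_k$. It converges only linearly for $\alpha<1$, however small $\Delta$ is, and it is repelled from $\theta^\star$ for $\alpha>1$. In contrast, the corrected method with $\mu=1$ and $\delta=0$ reaches $\theta^\star$ from any sufficiently close point with one probe.

\section{Worst-Case Example}\label{sec:lower}

The same family shows that \eqref{eq:count} is essentially optimal. We allow any deterministic method that knows everything except the transition density. It may evaluate any parameters, and it receives the whole functions $Q^{\pi_\theta}$ and $\rho_\theta$.

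\begin{theorem}[Lower bound]\label{th:lower}
Let $k\ge1$ and $\bar\Delta\in(0,1]$. There are $n_\theta$ and $R>0$ with the following property. For every deterministic method that makes $k$ evaluations, and every sufficiently small $h>0$, there is an MDP of Section \ref{sec:example} with a global minimizer $\theta^\star$ such that:
\begin{enumerate}
\item Assumption \ref{as:local} holds with $\mu=\beta=1$, $L_1=3$ and $L_2=0$. Moreover, $\Delta\le\bar\Delta$, and $\theta_0=0$ lies within $2h$ of $\theta^\star$.
\item The output $\hat\theta$ of the method satisfies
\begin{equation}\label{eq:lower}
J(\hat\theta)-J(\theta^\star)\ge\frac1{16}\Big(\frac{\bar\Delta}{16(k+2)}\Big)^{k+1}\|\nabla J(\theta_0)\|^2 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses the resisting-oracle idea of Nemirovski and Yudin \cite{nemirovski}. The additional difficulty is that the kernel must remain bounded, so that $p$ is a density. We achieve this with a complex Riesz product, as in \cite{salem}. We also use the Hobby--Rice theorem \cite{hobby}: for any $m$ real integrable functions on $[0,1]$, there is a $\{-1,1\}$-valued step function with at most $m$ sign changes that is orthogonal to all of them.

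\begin{proof}
Set $T=k+2$, $\alpha=\sqrt{\bar\Delta}/2$ and $\omega=\alpha/(2\sqrt T)$. Choose an even $n_\theta\ge24T^22^T\omega^{-2(T-1)}$. Let $R=1/(8\sqrt{n_\theta})$ and $h\le\min\{\alpha,R/2\}$. We will construct sign functions $z_2,\dots,z_T$. With $z_S=\prod_{j\in S}z_j$, the kernel is
\begin{equation}\label{eq:riesz}
Z(x,x')=\operatorname{Im}\prod_{j=1}^{T-1}\Big(1+\frac{\mathrm i\,z_j(x)z_{j+1}(x')}{\sqrt T}\Big)
=\sum_{\substack{S\subseteq\{1,\dots,T-1\}\\|S|\text{ odd}}}\frac{(-1)^{(|S|-1)/2}}{T^{|S|/2}}\,z_S(x)z_{S+1}(x').
\end{equation}
The product form gives $|Z|\le(1+1/T)^{T/2}<2$.

Let $\psi_t$ be the function $\chi\circ\pi_\theta$ of the $t$th query, and let $\psi_{k+1}$ be that of the output. Once $\psi_t$ is known, use the Hobby--Rice theorem to choose $z_{t+1}$ orthogonal to all the functions
\[
z_Sf,\qquad S\subseteq\{1,\dots,t\},\quad f\in\{1,\psi_1,\dots,\psi_t\}.
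\]
It has at most $T2^T$ sign changes. This rule makes the functions $z_S$ orthonormal, and it ensures that $\langle z_S,\psi_t\rangle=0$ whenever $\max S>t$. By \eqref{eq:riesz}, $Z\psi_t$ and $Z^\top\psi_t$ are therefore determined by $\psi_t$ and $z_1,\dots,z_{t+1}$. By \eqref{eq:exQ}--\eqref{eq:exJ}, so is the answer to query $t$. Hence the construction is well defined, and all answers agree with the final MDP. Also $\langle z_T,\psi_{k+1}\rangle=0$.

By orthonormality, the operator $Z$ has norm $T^{-1/2}$, so $\frac12I\preceq\mathcal A\preceq\frac32I$. Let $\Pi$ be the orthogonal projection onto the functions that are constant on each cell. The minimizer of $\mathcal J$ over these functions has norm at most $2h$. It therefore equals $\pi_{\theta^\star}=\chi\circ\pi_{\theta^\star}$ for some $\theta^\star$ with $\|\theta^\star\|\le2h\le R$. This $\theta^\star$ minimizes $J$ globally. On the ball of radius $R$ around it, $|\pi_\theta|\le1/4$, so $J$ is quadratic with Hessian between $I$ and $3I$. Together with \eqref{eq:exgap}, this proves the first statement.

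The span of $z_1,\dots,z_T$ is invariant under $\mathcal A$. In this basis, $\mathcal A$ is tridiagonal, with diagonal entries $1$ and off-diagonal entries $\omega$. This matrix is positive definite with trace $T$, so its determinant is at most $1$. By Cramer's rule, the unrestricted minimizer $\psi^\star=h\mathcal A^{-1}z_1$ of $\mathcal J$ satisfies $|\langle z_T,\psi^\star\rangle|\ge h\omega^{T-1}$. Thus
\[
\mathcal J(\psi_{k+1})-\mathcal J(\psi^\star)\ge\tfrac12\|\psi_{k+1}-\psi^\star\|^2\ge\tfrac12h^2\omega^{2(T-1)}.
\]
Each $z_j$ is nonconstant on at most $T2^T$ cells, so $\|z_j-\Pi z_j\|^2\le T2^T/n_\theta$. The coefficients of $\psi^\star$ have absolute sum at most $2h\sqrt T$. Hence
\[
J(\theta^\star)-\mathcal J(\psi^\star)\le\tfrac32\|\Pi\psi^\star-\psi^\star\|^2\le\frac{6h^2T^22^T}{n_\theta}\le\tfrac14h^2\omega^{2(T-1)}.
\]
Subtracting the two estimates gives \eqref{eq:lower}, because $\|\nabla J(0)\|=2h$ and $\omega^2=\bar\Delta/(16T)$.
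\end{proof}

\begin{Corollary}
Consider the problems with the constants $\gamma,b,M,\mu,\beta,L_1$ of Theorem \ref{th:lower}, with $\Delta\le\bar\Delta$ for a given $\bar\Delta\in(0,1]$, and with arbitrary $n_\theta$, $R$ and $L_2$. Let each problem be started within its radius $R_0$. For $\delta\le1/16$, let $N^\star(\delta)\ge1$ be the least number of evaluations with which a deterministic method guarantees \eqref{eq:target} on all of them. Then, for an absolute constant $C$,
\[
K\big(\delta,\sqrt{\bar\Delta}/16\big)-1\ \le\ N^\star(\delta)\ \le\ K\big(\delta,C\sqrt{\bar\Delta}\big)+C\log\log(1/\delta).
\]
In particular, $N^\star(\delta)=(2+o(1))\log(1/\delta)/\log\log(1/\delta)$ as $\delta\to0$.
\end{Corollary}
\begin{proof}
The upper bound is Theorem \ref{th:main}. For the lower bound, take $2h\le R_0$ in Theorem \ref{th:lower}. Then \eqref{eq:target} and \eqref{eq:lower} imply $(\bar\Delta/(256(k+1)))^{k+1}\le\delta^2$. The last claim follows from \eqref{eq:asym}.
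\end{proof}

\section{Conclusion}

We showed that the Frobenius error of the model-free policy Hessian is controlled by the square root of the optimality gap, whether or not the policy class is rich. This gives superlinear convergence without richness and without an invertible Hessian, at an evaluation count that does not grow with the number of parameters. The leading term of the count is optimal among deterministic methods when the number of parameters is unrestricted. We have not shown that the additive $\log\log$ term is necessary. Randomized methods and evaluations based on finitely many samples also remain to be studied.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{th:error}}\label{app:error}

Fix $\theta$. In this proof, $\lesssim$ hides factors depending only on $b$, $M$ and $\gamma$. Write $\|f\|_\rho^2=\Es[\|f\|^2]$, and for bounded scalar $f$ define
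\[
(Pf)(s)=\int p(s'|s,\pi_\theta(s))f(s')\dd\nu(s'),\qquad
(Df)(s)=\int\nabla_ap(s'|s,\pi_\theta(s))f(s')\dd\nu(s').
\]
Let $\mathcal R=\sum_{t\ge0}\gamma^tP^t$, so that $\mathcal R=I+\gamma\mathcal RP$.

\emph{Operator bounds.} A nonnegative function $F$ on $\mathbb R^{n_a}$ with $\|\nabla^2F\|\le M'$ satisfies Glaeser's inequality
\begin{equation}\label{eq:glaeser}
\|\nabla F\|^2\le2M'F,
\end{equation}
as one sees by expanding $F(a-\nabla F(a)/M')\ge0$. In particular, $\|\nabla_ap\|^2\le2Mp$. Applying it also to $\ell+b$ shows that $\|q(s)\|\lesssim1$. The identity
\[
\rho_\theta(s')=p_1(s')+\gamma\int\rho_\theta(s)p(s'|s,\pi_\theta(s))\dd\nu(s)
\]
gives $\rho_\theta\le b/(1-\gamma)$ and
\begin{equation}\label{eq:flow}
\gamma\,\Es[Pf]\le\Es[f]\qquad\text{for }f\ge0.
\end{equation}
Jensen's inequality gives $(Pf)^2\le P(f^2)$. Since $\nu$ is a probability measure, it also gives $\|Df\|^2\le2MP(f^2)$. Therefore
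\begin{equation}\label{eq:ops}
\|\gamma Pf\|_\rho\le\sqrt\gamma\,\|f\|_\rho,\qquad\|\mathcal Rf\|_\rho\lesssim\|f\|_\rho,\qquad\|Df\|_\rho\lesssim\|f\|_\rho .
\end{equation}

\emph{The action gradient.} Let $A(s)=Q^\star(s,\pi_\theta(s))-V^\star(s)$, so that $0\le A\le2b/(1-\gamma)$. Subtracting the Bellman equations gives the standard performance-difference identities
\[
V^{\pi_\theta}-V^\star=\mathcal RA,\qquad J(\theta)-J^\star=\Es[A].
\]
Hence $q=\nabla_aQ^\star(\cdot,\pi_\theta(\cdot))+\gamma D\mathcal RA$. The function $Q^\star(s,\cdot)-V^\star(s)$ is nonnegative, and its Hessian is bounded by $M+Mb/(1-\gamma)$. By \eqref{eq:glaeser} and \eqref{eq:ops},
\begin{equation}\label{eq:q}
\|q\|_\rho^2\lesssim\Es[A]+\Es[A^2]\lesssim J(\theta)-J^\star .
\end{equation}

\emph{The Frobenius norm.} Write $\beta=\beta(\theta)$, and let $f_i$ be the $i$th component of $\Phi q$. For a scalar $\phi\in L^2(\nu)$, the definition of $\beta$ gives the Bessel-type inequality
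\[
\sum_{i=1}^{n_\theta}\Big(\int\phi f_i\dd\nu\Big)^2=\Big\|\int\Phi\,(\phi q)\dd\nu\Big\|^2\le\beta\int\phi^2\|q\|^2\dd\nu .
\]
Apply this with $\phi=p(\cdot|s,\pi_\theta(s))$ and with each component of $\nabla_ap(\cdot|s,\pi_\theta(s))$. Using $p^2\le bp$, $\|\nabla_ap\|^2\le2Mp$ and \eqref{eq:flow}, we get
\begin{equation}\label{eq:bessel}
\sum_i\big(\|Pf_i\|_\rho^2+\|Df_i\|_\rho^2\big)\le\beta(b+2M)\,\Es\big[P\|q\|^2\big]\lesssim\beta\|q\|_\rho^2 .
\end{equation}
For an $\mathbb R^{n_a}$-valued function $y$, the Cauchy--Schwarz inequality and the bound on $\rho_\theta$ give
\begin{equation}\label{eq:outer}
\|\Es[\Phi y]\|^2\lesssim\beta\|y\|_\rho^2 .
\end{equation}
By Theorem \ref{th:known}, the $i$th column of $X$ is
\[
\Es[\Phi\,D\mathcal Rf_i]=\Es[\Phi\,(Df_i+\gamma D\mathcal RPf_i)].
\]
Combining \eqref{eq:outer}, \eqref{eq:ops} and \eqref{eq:bessel} yields $\|X\|_F^2\lesssim\beta^2\|q\|_\rho^2$. With \eqref{eq:q}, this proves \eqref{eq:frob}.

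\emph{The singular values.} For $v\in\mathbb R^{n_\theta}$, let $F_v=\mathcal R(v^\top\Phi q)$. We have $\|v^\top\Phi q\|_{L^2(\nu)}\lesssim\sqrt\beta\|v\|$ and $\sup|Pf|\le\sqrt b\,\|f\|_{L^2(\nu)}$. Also $\mathcal R$ has norm $1/(1-\gamma)$ for the supremum norm. Hence $\|F_v\|_{L^2(\nu)}\lesssim\sqrt\beta\|v\|$. For a subspace $\mathcal E$ of dimension at most $d$, write
\[
Xv=\Es[\Phi\,D\Pi_{\mathcal E}F_v]+\Es[\Phi\,D(I-\Pi_{\mathcal E})F_v].
\]
The first term is a linear map of $v$ with rank at most $d$. By \eqref{eq:outer}, the norm of the second is
\[
\lesssim\beta\|v\|\sup_{s,a}\|(I-\Pi_{\mathcal E})\nabla_ap(\cdot|s,a)\|_{L^2(\nu)} .
\]
Adding the transpose and taking the infimum over $\mathcal E$ proves \eqref{eq:width}. \qed

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

Throughout, $r$ is sufficiently small. We treat finite-difference errors as a perturbation of the matrix, as in \cite{brown}, and we separate the nearly zero eigenvalues, as in \cite{rebjock}. The residual polynomial is of the type used in \cite{winther}.

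\emph{Step 1: a nearby minimizer.} We first recall two standard consequences of the P\L\ inequality \cite{karimi,rebjock}. Along the gradient flow from $\theta$, the function $\sqrt{J-J(\theta^\star)}$ decreases at rate at least $\sqrt{\mu/2}$ per unit length. The flow thus has length at most $r/\mu$, stays in the ball, and tends to a point $\bar\theta$ with
\[
\|\theta-\bar\theta\|\le r/\mu,\qquad\nabla J(\bar\theta)=0,\qquad J(\bar\theta)=J(\theta^\star).
\]
Let $\bar A=\nabla^2J(\bar\theta)\succeq0$, and let $l$ be its rank. Expanding the P\L\ inequality along an eigenvector with eigenvalue $\lambda$ gives $\lambda^2\ge\mu\lambda$. Hence the spectrum of $\bar A$ lies in $\{0\}\cup[\mu,\infty)$. Moreover,
\begin{equation}\label{eq:taylor}
g=\bar A(\theta-\bar\theta)+O(r^2),\qquad\|\nabla^2J(\theta)-\bar A\|=O(r).
\end{equation}
Since $J(\theta)-J^\star\le\Delta+r^2/(2\mu)$, Theorem \ref{th:error} gives, uniformly in $i$,
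\begin{equation}\label{eq:sv}
\sigma_i(\nabla^2J(\theta)-H)\le\mu\varepsilon_i+O(r).
\end{equation}
In particular, $\mu I\preceq B\preceq\mu\kappa^2I$.

\emph{Step 2: the trial.} The trial step has length at most $r/\mu$, so the first claim of the lemma holds if it is accepted. If $\Delta=0$, then $\|H-\bar A\|=O(r)$, and
\[
\nabla J(\theta-B^{-1}g)=(I-HB^{-1})H(\theta-\bar\theta)+O(r^2).
\]
An eigenvalue $\lambda$ of $H$ gives the eigenvalue $\lambda\max\{1-\lambda/\mu,0\}$ of $(I-HB^{-1})H$. This is $O(r)$, because $\lambda$ is within $O(r)$ of $\{0\}\cup[\mu,\infty)$. The new gradient is thus $O(r^2)$, and the trial is accepted since $\tau r\ge r^{3/2}$. This proves the last claim. From now on, suppose that the trial is rejected.

\emph{Step 3: the probes are exact for a nearby matrix.} Suppose that $j$ probes have been made, and let $A_0=W\nabla^2J(\theta)W$. Then $y_i=A_0v_i+e_i$ with $\|e_i\|=O(r/i)$. Extend $v_1,\dots,v_j$, and $v_{j+1}=y_j^\perp/\|y_j^\perp\|$ if $y_j^\perp\ne0$, to an orthonormal basis. Define a symmetric matrix $Y$ by
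\[
v_{i'}^\top Yv_i=v_{i'}^\top e_i\quad(i\le j,\ i'\ge i),\qquad v_{i'}^\top Yv_i=0\quad(i'\ge i>j).
\]
Then $\|Y\|_F^2\le2\sum_i\|e_i\|^2=O(r^2)$, uniformly in $j$. Put $\tilde A=A_0+Y$. For $i\le j$ and $i'\ge i$, we have $v_{i'}^\top\tilde Av_i=v_{i'}^\top y_i$. This equals $\|y_i^\perp\|$ for $i'=i+1$ and vanishes for $i'>i+1$. By symmetry,
\begin{equation}\label{eq:exact}
\tilde Av_i=\tilde y_i\quad(i\le j),\qquad\|\tilde A-A_0\|=O(r).
\end{equation}
Thus $\mathcal V=\operatorname{span}(v_1,\dots,v_j)$ contains $F(\tilde A)Wg$ for every polynomial $F$ of degree less than $j$. If $y_j^\perp=0$, then $\mathcal V$ is invariant under $\tilde A$, and this holds for every degree. Problem \eqref{eq:ls} minimizes $\|W^{-1}(Wg+\tilde Ad)\|$ over $d\in\mathcal V$ with $\|d\|\le r^{4/5}$.

\emph{Step 4: the spectrum of $\tilde A$.} By \eqref{eq:taylor}--\eqref{eq:exact}, there is $C_1=O(1)$ such that $t_i=\varepsilon_i+C_1r$ satisfies
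\[
\sigma_i(H-\bar A)\le\mu t_i,\qquad\sigma_i(\tilde A-WHW)\le t_i .
\]
Since $H\succeq-\mu t_1I$, we have
\[
B\preceq H+\mu(1+t_1)I\preceq\bar A+\mu(1+2t_1)I .
\]
Hence $x^\top Bx\le2(1+t_1)x^\top\bar Ax$ on the range of $\bar A$. By the min--max principle, the $l$ nonzero eigenvalues of $W\bar AW$ are at least $1/(2+2t_1)$. As $\|\tilde A-W\bar AW\|=O(r)$, the matrix $\tilde A$ has $l$ \emph{large} eigenvalues, each at least $1/(3+3\varepsilon)$. Its other eigenvalues are $O(r)$ in absolute value, and we call them \emph{small}. By \eqref{eq:taylor},
\[
Wg=\tilde AW^{-1}(\theta-\bar\theta)+O(r^2),
\]
so the component of $Wg$ in the span of the small eigenvectors has norm $O(r^2)$.

Order eigenvalues decreasingly, and recall Weyl's inequality $\lambda_{n+i-1}(U)\le\lambda_n(U')+\sigma_i(U-U')$ for symmetric $U,U'$. The eigenvalues of $WHW$ are $\min\{\lambda_n(H)/\mu,1\}$. Therefore $\lambda_i(\tilde A)\le1+t_i$. If $l-2i+2\ge1$, we also obtain, in turn,
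\[
\lambda_{l-i+1}(H)\ge\mu(1-t_i),\qquad\lambda_{l-i+1}(WHW)\ge1-t_i,\qquad\lambda_{l-2i+2}(\tilde A)\ge1-2t_i .
\]
So at most $3(i-1)$ large eigenvalues are farther than $2t_i$ from $1$. This is trivially true also when $l-2i+2<1$. List the large eigenvalues as $\xi_1,\dots,\xi_l$ by decreasing distance from $1$, and put $\xi_i=1$ for $i>l$. Then
\begin{equation}\label{eq:cluster}
|\xi_i-1|\le2t_{\lceil i/3\rceil},\qquad\xi_i\ge\frac1{3(1+\varepsilon)} .
\end{equation}

\emph{Step 5: the number of probes.} Let $m=m(\tau)$ and $F(x)=\prod_{i\le m}(1-x/\xi_i)$. By \eqref{eq:prod} and $\tau\ge\sqrt r$, we have $m=O(\log(1/r))$. A large eigenvalue $x$ is either a root of $F$, or it satisfies $|x-1|\le|\xi_i-1|$ for all $i\le m$. In both cases \eqref{eq:cluster} gives, with $C_2=24(1+\varepsilon)C_1$,
\[
|F(x)|\le\prod_{i\le m}\frac{2|\xi_i-1|}{\xi_i}\le\prod_{i\le m}\max\{u_i,C_2r\}.
\]
All partial products of the $u_i$ are $O(1)$, by \eqref{eq:prod}. If $m\ge2$, minimality gives $u_1\cdots u_{m-1}>\sqrt r/(4\kappa)$. Thus $u_{m-1}$ is at least a constant times $\sqrt r$, and so $u_i\ge C_2r$ for all $i<m$. For every $m\ge1$ it follows that, at the large eigenvalues,
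\[
|F(x)|\le\max\{u_1\cdots u_m,\ O(r)\}\le\frac\tau{4\kappa}.
\]
The polynomial $F_1(x)=(F(x)-1)/x$ is then $O(1)$ at the large eigenvalues. At the small ones, $|F|\le(1+O(r))^m=O(1)$, and $|F_1|=O(m)$ by the mean value theorem. The vector $d=F_1(\tilde A)Wg$ therefore satisfies
\begin{gather*}
\|d\|=O(r)+O(mr^2)\le r^{4/5},\\
\|W^{-1}(Wg+\tilde Ad)\|=\|W^{-1}F(\tilde A)Wg\|\le\tfrac14\tau r+O(r^2)\le\tfrac12\tau r .
\end{gather*}
By Step 3, $d\in\mathcal V$ if $j=m$ or $y_j^\perp=0$. Hence the loop ends after at most $m$ probes, and when it ends the minimum in \eqref{eq:ls} is at most $\tau r/2$.

\emph{Step 6: the new gradient.} Let $d=\sum_ic_iv_i$ now be the vector returned by the loop, and take $\tilde A$ for the index at which it ended. Since $\|d\|\le r^{4/5}$, the step $Wd$ has length $O(r^{4/5})$. By Taylor's formula and \eqref{eq:exact},
\[
\|\nabla J(\theta+Wd)\|\le\|W^{-1}(Wg+\tilde Ad)\|+O\big(r\|d\|+\|d\|^2\big)\le\tfrac12\tau r+O(r^{8/5}).
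\]
This is at most $\tau r$, because $\tau r\ge r^{3/2}$. \qed

\end{document}
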